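# A Short Proof That Macro Plans for 3S Can Be Generated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Giménez and Jonsson that every solvable planning problem in the class 3S has a plan that can be generated in polynomial time in the form of macros. Problems in this class have an acyclic causal graph and binary state variables, each of which is static, symmetrically reversible or splitting. The proof uses a single rule for extending a plan by one variable. The rule is verified on ordinary operator sequences, and macros serve only to store the result. For a problem in 3S with variables $V$ and operators $A$, the algorithm runs in time $O(|A||V|)$, improving on the earlier bound $O(|A||V|^2)$.

## 1. Introduction

Planning is the task of finding a sequence of operators that leads from an initial state to a goal. Deciding whether such a sequence exists is PSPACE-complete for propositional problems (Bylander, 1994), so much research has gone into restrictions that make the task easier. Many of these are stated in terms of the causal graph, which records the dependencies among state variables.

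One such restriction is the class 3S of Jonsson and Bäckström (1998). Plan existence is polynomial for this class, although a shortest plan may be exponentially long. Giménez and Jonsson (2008) showed that length is the only obstacle to generating plans. Their main theorem states that, in time $O(|A||V|^2)$, one can either determine that a problem in 3S is unsolvable or produce a system of macros that expands to a valid plan.

In this paper we give a simpler proof of that theorem for the whole class. Correctness follows from three short lemmas and an induction. We also reduce the running time to $O(|A||V|)$, the bound that Giménez and Jonsson conjectured for their own algorithm, and we recover their bounds on plan length. Their two NP-hardness results are independent of this theorem, and we do not treat them.

### 1.1 Related Work

Knoblock (1994) used the causal graph to solve a problem with some variables ignored and then refine the solution. Jonsson and Bäckström (1998) treat 3S by removing one variable without incoming edges at a time. They discard static variables, solve the two sides of a splitting variable in succession, and weave the operators of a symmetrically reversible variable into a plan for the remaining variables. All of these ideas reappear below. Their algorithm outputs one operator at a time, so it takes exponential time when the plan is exponentially long.

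Giménez and Jonsson (2008) introduced macros that set some parents of a variable, apply one operator, and reset the parents. Our macros have this shape. Our initial selection of operators corresponds to their test for which macros can be built, and our recursion resembles the one that assembles their final plan.

Jonsson (2009) developed macro algorithms for other classes of planning problems. Bäckström and Jonsson (2012) studied compact plans in general, viewing a macro plan as an acyclic grammar. The consequence of splitting that we need is the one that Helmert (2006) uses to describe the notion: removing the variable disconnects its two kinds of successors. We are not aware of another proof of the macro theorem for 3S.

### 1.2 Macros and Substitution

The original proof builds macros from the ancestors downwards and treats each one as a new operator. It must therefore derive the pre- and post-conditions of macros, assign to each variable a context of ancestor values in which its macros work, and show that the final plan supplies that context at the right moment. This takes eleven lemmas, five of them in an appendix, and an auxiliary theorem.

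We avoid this work through two observations. First, one rule handles both symmetrically reversible and splitting variables, so the variables never need to be classified. Second, the rule only concatenates plans and substitutes a fixed triple for each occurrence of an operator. If each operator is stored in one place, the substitution is a single edit, however many occurrences there are. Consequently, we never have to determine the pre-condition of a macro.

## 2. Notation

A planning problem is a tuple $P=\langle V,init,goal,A\rangle$. Here $V$ is a set of state variables, $init$ assigns a value to each of them, $goal$ assigns values to some of them, and $A$ is a non-empty set of operators. An operator $a$ consists of two partial assignments, $pre(a)$ and $post(a)$, the latter non-empty. It is applicable in the states that agree with $pre(a)$, and it overwrites the values specified by $post(a)$. A *valid plan* is a sequence of operators that can be applied in order from $init$ and ends in a state that agrees with $goal$. The expression $goal(v)\ne0$ includes the case in which $goal(v)$ is undefined.

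The *causal graph* $G$ has vertex set $V$. It has an edge from $u$ to $v\neq u$ if some operator mentions $u$ in its pre- or post-condition and $v$ in its post-condition. We then call $u$ a *parent* of $v$, and $v$ a *child* of $u$. We write $G[U]$ for the subgraph induced by $U\subseteq V$. Unless stated otherwise, paths and components ignore the direction of edges, and a path may have length zero.

## 3. The Class 3S

Suppose that the variables are binary and that $G$ is acyclic. We fix a topological order, in which parents precede children. By acyclicity, the post-condition of each operator mentions exactly one variable $v$, and we call it an operator *of* $v$.

Following Giménez and Jonsson (2008), we take the problem to be in *normal form*: all domains are $\{0,1\}$, all initial values are 0, and an operator that sets $v$ to $x$ has the pre-condition $v=1-x$. This form is reached in time $O(|A||V|)$ by renaming values, dropping operators that cannot change the state, and adding the missing pre-conditions.

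An operator of $v$ *requires* $u=x$ if $u\ne v$ and its pre-condition assigns $x$ to $u$. In that case $u$ is a parent of $v$.

For $x\in\{0,1\}$, let $Q_x^v$ be the set of variables that have an operator requiring $v=x$. Let $G_x^v$ be $G$ without the edges from $v$ to $Q_x^v-Q_{1-x}^v$. Let $V_x^v$ be the set of variables joined to a member of $Q_x^v$ by a path in $G_x^v$.

**Definition 3.1.** A problem with binary variables and an acyclic causal graph is in 3S if each variable $v$ has at least one of the following properties:

1. *Static:* no operator sets $v$ to 1, or $goal(v)=0$ and no operator sets $v$ to 0.
2. *Symmetrically reversible:* for each operator of $v$, there is an operator of $v$ with the opposite effect and the same requirements.
3. *Splitting:* $V_0^v\cap V_1^v=\emptyset$.

## 4. Plan Generation for 3S

Throughout this section, $P$ is a problem in 3S. We first select at most two operators per variable, then show how to combine plans made of these operators, and finally carry out the combination on macros.

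### 4.1 Macros

A *macro* is a named sequence of operators and other macros. If no definition is circular, repeatedly replacing names by their sequences turns any such sequence into a sequence of operators, called its *expansion*. A *macro plan* is a non-circular system of macros together with a top-level sequence whose expansion is a valid plan.

Each macro that a macro plan uses expands to a segment of a valid plan, so it is automatically executable. Macros that are never used can be discarded.

### 4.2 Description of the Algorithm

We begin by identifying variables that no valid plan can change. The following two notions are defined together, one variable at a time in topological order.

**Definition 4.1.** An operator of $v$ is *usable* if it does not require $u=1$ for any frozen variable $u$. The variable $v$ is *frozen* if no usable operator sets it to 1, or if $goal(v)=0$ and no usable operator sets it to 0.

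**Lemma 4.2.** *A frozen variable has value 0 throughout every valid plan.*

**Proof.** Fix a valid plan and use induction along the topological order. Let $v$ be frozen. Its frozen parents stay at 0, so every operator of $v$ in the plan is usable. Hence either the plan cannot set $v$ to 1, or $goal(v)=0$ and the plan could not set it back. ∎

Let $W$ be the set of variables that are not frozen. For each $v\in W$ we *select* a usable operator $a_1^v$ that sets $v$ to 1. We also select a usable operator $a_0^v$ that sets $v$ to 0, if there is one. The next lemma is the only place where the three properties of Definition 3.1 are used.

**Lemma 4.3.** *Let $v\in W$. If $goal(v)=0$, or if some path in $G$ that avoids $v$ joins $Q_0^v$ to $Q_1^v$, then $a_0^v$ exists.*

**Proof.** If $goal(v)=0$, this holds because $v$ is not frozen. Otherwise $v$ is not static, since $a_1^v$ exists. The path avoids $v$, so it lies in $G_0^v$, and its end in $Q_1^v$ belongs to both $V_0^v$ and $V_1^v$. Thus $v$ is not splitting either, and it must be symmetrically reversible. The reverse of $a_1^v$ has the same requirements as $a_1^v$ and is therefore usable. ∎

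For $U\subseteq W$, a *plan for $U$* is a sequence of selected operators of variables in $U$ that is a valid plan when all pre-conditions and goals on variables outside $U$ are ignored. We *divide* a non-empty set $U$ into three parts:

- its first variable $v$ in topological order;
- the union $U_0$ of the components of $G[U-\{v\}]$ that meet $Q_0^v$;
- the union $U_1$ of the remaining components.

**Lemma 4.4.** *Let $\Pi_0$ and $\Pi_1$ be plans for $U_0$ and $U_1$. Obtain $\Pi_0'$ from $\Pi_0$ by replacing each occurrence of an operator $a$ that requires $v=1$ with the triple $a_1^v,a,a_0^v$. Then*
$$\langle \Pi_0',\,a_1^v,\,\Pi_1\rangle,\quad\text{followed by } a_0^v \text{ if } goal(v)=0,$$
*is a plan for $U$. The operator $a_0^v$ exists whenever $goal(v)=0$ or $U_0$ meets $Q_1^v$.*

**Proof.** If $U_0$ meets $Q_1^v$, some component of $G[U-\{v\}]$ meets both $Q_0^v$ and $Q_1^v$. The last claim thus follows from Lemma 4.3, and the sequence is defined.

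No edge joins $U_0$ and $U_1$, so the operators of either set neither test nor change the variables of the other. The operators of $v$ neither test nor change a variable of either set, because $v$ comes first. Hence the pre-conditions and goals on $U_0\cup U_1$ are met just as they are in $\Pi_0$ and $\Pi_1$.

It remains to follow $v$, which starts at 0. Each triple sets $v$ to 1, applies an operator that requires this value, and resets $v$. The other operators of $\Pi_0$ are applied at $v=0$, and none of them requires $v=1$. Next, $a_1^v$ sets $v$ to 1. No operator of $\Pi_1$ requires $v=0$, since $U_1$ does not meet $Q_0^v$. The final value of $v$ is 0 if $goal(v)=0$, and 1 otherwise. ∎

The algorithm in Figure 1 applies Lemma 4.4 recursively. It keeps one global macro $m_x^v$ for each selected operator $a_x^v$, and edits these macros in place.

> 1. **function** Solve($P$)
> 2. &emsp; find the frozen variables and select the operators $a_x^v$
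> 3. &emsp; **if** $goal(v)=1$ for some frozen $v$ **then return** *fail*
> 4. &emsp; $m_x^v\leftarrow\langle a_x^v\rangle$ for each selected operator $a_x^v$
> 5. &emsp; **return** Build($W$), together with the macros
> 6. **function** Build($U$)
> 7. &emsp; **if** $U=\emptyset$ **then return** $\langle\rangle$
> 8. &emsp; divide $U$ into $v$, $U_0$ and $U_1$
> 9. &emsp; $S_0\leftarrow$ Build($U_0$); $\;S_1\leftarrow$ Build($U_1$)
> 10. &emsp; **for each** selected $a_x^u$ with $u\in U_0$ that requires $v=1$ **do**
> 11. &emsp;&emsp; in $m_x^u$, replace $a_x^u$ with $m_1^v,a_x^u,m_0^v$
> 12. &emsp; **if** $goal(v)=0$ **then return** $\langle S_0,m_1^v,S_1,m_0^v\rangle$
> 13. &emsp; **else return** $\langle S_0,m_1^v,S_1\rangle$

*Figure 1: Generating a macro plan for a problem in 3S.*

**Theorem 4.5.** *For every problem $P$ in 3S,* Solve($P$) *returns a macro plan if $P$ has a valid plan, and fail otherwise.*

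**Proof.** If the algorithm fails, there is no valid plan by Lemma 4.2. Assume that it does not fail.

At all times, $m_x^u$ consists of one occurrence of $a_x^u$ and of macros of parents of $u$, while the sequences returned by Build contain only macros. Hence no definition is circular, and each selected operator is written in exactly one place. Line 11 therefore replaces *every* occurrence of $a_x^u$ in every expansion.

We prove the following by induction on $|U|$: if the macros of the variables in $U$ are unedited when Build($U$) is called, then, at the time of return, the returned sequence expands to a plan for $U$.

This is clear for $U=\emptyset$. Otherwise, note that a call edits only macros of variables in its argument. The hypothesis thus applies to both calls on line 9, and the macros of $v$ remain single operators. So $S_0$ and $S_1$ expand to plans $\Pi_0$ and $\Pi_1$ for $U_0$ and $U_1$. The second call does not disturb $\Pi_0$, which contains no operator of a variable in $U_1$. Lines 10–11 then turn $\Pi_0$ into $\Pi_0'$ and leave $\Pi_1$ unchanged. Lemma 4.4 completes the induction, and also shows that $m_0^v$ exists whenever it is needed.

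The output therefore expands to a plan for $W$. This plan leaves the frozen variables at 0, which meets the requirements that usable operators place on them and, by line 3, their goals. Hence it is a valid plan for $P$. ∎

### 4.3 Example

Consider variables $v_1,\dots,v_5$, the goal $(v_2=1,v_3=1,v_5=1)$, and the following operators.

| Operators | Requirements |
|---|---|
| $a_1^{v_1}$ | none |
| $a_1^{v_2}$ | $v_1=0$ |
| $a_1^{v_3},\ a_0^{v_3}$ | $v_1=1$ |
| $a_1^{v_4}$ | $v_3=1$ |
| $a_1^{v_5}$ | $v_3=0,\ v_4=1$ |

The variable $v_3$ is symmetrically reversible, the others are splitting, and none is frozen. At $v_1$ the algorithm finds $U_0=\{v_2\}$ and $U_1=\{v_3,v_4,v_5\}$, and it edits nothing. At $v_3$ it finds $U_0=\{v_4,v_5\}$, and it changes $m_1^{v_4}$ to $\langle m_1^{v_3},a_1^{v_4},m_0^{v_3}\rangle$. The result is
$$\langle m_1^{v_2},m_1^{v_1},m_1^{v_4},m_1^{v_5},m_1^{v_3}\rangle,$$
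which expands to $\langle a_1^{v_2},a_1^{v_1},a_1^{v_3},a_1^{v_4},a_0^{v_3},a_1^{v_5},a_1^{v_3}\rangle$.

### 4.4 Complexity

The output consists of at most $2|V|$ macros and a top-level sequence, each with at most $2|V|$ entries. Each variable of $W$ comes first in exactly one call to Build. Performing one graph search per call already gives the running time $O(|A||V|^2)$ of Giménez and Jonsson. Sharing work between the calls saves a factor of $|V|$.

**Theorem 4.6.** *On problems in 3S,* Solve *can be implemented to run in time $O(|A||V|)$.*

**Proof.** We store the pre-conditions in an $|A|\times|V|$ table. The causal graph, the topological order and lines 2–4 can then be computed in time $O(|A||V|)$. Each variable in $W$ has an operator of its own, so $|W|\le|A|$. It suffices to spend time $O(|A|)$ per variable of $W$. Lines 10–13 meet this bound if we use linked lists and keep a pointer to each $a_x^u$ within its macro. Only line 8 remains.

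Let $H_v$ be the subgraph induced by the variables of $W$ that come after $v$. We claim that in each call, $U-\{v\}$ is a union of components of $H_v$. This is clear for $U=W$. If it holds for $U$, then no edge joins $U_i$ to the rest of $H_v$, for $i=0,1$. If $v'$ is the first variable of $U_i$, it follows that no edge joins $U_i-\{v'\}$ to the rest of $H_{v'}$. This proves the claim.

We label the components of all the graphs $H_v$ in advance, in decreasing order of $v$. Passing from $H_v$ to the next graph adds $v$ and merges it with the components that contain its children. This takes one scan of $A$ to mark the labels of the children, and one scan of $W$ to write the new labels.

On line 8, one scan of $A$ now marks the components of $H_v$ that meet $Q_0^v$. By the claim, $U_0$ consists of the variables of $U-\{v\}$ whose label is marked. Each of these scans takes time $O(|A|)$. ∎

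### 4.5 Plan Length

Although it is not needed for the theorems above, a small shortcut yields the length bounds stated by Giménez and Jonsson. If $goal(v)=0$ and $U_1$ contains no child of $v$, let line 12 return $\langle S_0,S_1\rangle$. This is still correct, since $v$ is 0 after $\Pi_0'$ and no operator of $\Pi_1$ tests it. The test takes time $O(|A|)$.

The *depth* of a variable is the length of a longest directed path that starts at it. Let $n=|V|$, let $d$ be the largest depth, and let $c_j$ be the number of variables of depth $j$.

**Proposition 4.7.** *With the shortcut, the plan generated for a solvable problem in 3S has length at most $\frac12\big(\prod_{j=0}^d(1+2c_j)-1\big)$. This is at most $\frac12\big((1+\frac{2n}{d+1})^{d+1}-1\big)$, and at most $\frac12(3^n-1)$.*

**Proof.** Define $F(v)=1+2\sum_w F(w)$, where $w$ ranges over the children of $v$. We show, in decreasing topological order, that the plan contains at most $F(v)$ operators of $v$. This is trivial for frozen variables.

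For $v\in W$, all of these operators are introduced in the call in which $v$ comes first, since enclosing calls insert only operators of earlier variables. The triples contribute at most $2F(w)$ for each child $w\in U_0$. Lines 12–13 contribute at most one operator, or at most two if some child $w$ lies in $U_1$. In the latter case the unused term $2F(w)$ covers both.

Let $T_j$ be the sum of $F(v)$ over the variables of depth at most $j$, and let $T_{-1}=0$. Children have smaller depth than their parents, so $T_j\le T_{j-1}+c_j(1+2T_{j-1})$. Equivalently,
$$1+2T_j\le(1+2c_j)(1+2T_{j-1}).$$
The plan has length at most $T_d$, which gives the first bound. The other two follow from the inequality of arithmetic and geometric means and from $1+2c_j\le3^{c_j}$. ∎

## 5. Conclusion

We have shown that a problem in 3S can be solved with macros, or found to be unsolvable, in time $O(|A||V|)$. The proof separates two concerns. Validity is established for ordinary operator sequences, by following the value of one variable. Succinctness holds because concatenation and substitution are cheap operations on macros.

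The algorithm never tests which of the three properties a variable has, and the proof uses them only through Lemma 4.3. Theorems 4.5 and 4.6 therefore extend to every problem with binary variables and an acyclic causal graph for which the statement of that lemma holds.
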